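# Convergence to Global Minima under Vanishing Perturbations and Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $dx_t=\eta(t)(-\nabla U(x_t)dt+\beta(t)dZ_t)$ for confining potentials $U$ on $\mathbb R^N$ that are either $C^{N+1}$, or $C^2$ with finitely many critical points. Let $Z$ be a nonzero Lévy process whose law is invariant under permutations and sign changes of the coordinates. We prove that some gain function with bounded $\eta\beta$ makes $x_t$ converge in probability to the global minima of every such $U$ if and only if $Z$ satisfies Lévy's tail condition for partial attraction to the normal law. For Brownian $Z$, $\eta\beta^2\downarrow0$ and critical depth $D>0$, convergence survives every adapted perturbation that vanishes in the Kushner–Clark sense if and only if $\limsup\eta(t)\beta(t)^2\log\int_0^t\eta>2D$. For dissipative potentials with Lipschitz gradient and integrable i.i.d. measurement errors, the same tail condition characterizes the errors under which the discrete Kiefer–Wolfowitz procedure can be tuned to converge globally.

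**Keywords:** simulated annealing; gain function; Lévy noise; partial attraction; Robbins–Monro procedure; Kiefer–Wolfowitz procedure.

## 1 Introduction

A continuous model for stochastic approximation is the equation
$$dx_t=\eta(t)\big(-\nabla U(x_t)\,dt+\beta(t)\,dZ_t\big).\tag{1.1}$$
Here the *gain function* $(\eta,\beta)$ is a pair of positive, measurable, locally bounded functions with $s(t)=\int_0^t\eta\to\infty$. For Brownian $Z$, Feng, Georgii and Brown [5] proved that $x_t$ converges in probability to the global minima of $U$ when
$$\eta(t)\beta(t)^2=\gamma^2/\log(s(t)+c_1)\tag{1.2}$$
and $\gamma$ exceeds a critical value. Their proof changes time and appeals to the theory of simulated annealing.

That theory is well developed for Brownian noise [3, 10]. Fournier and Tardif [6] treat logarithmic cooling under very weak growth conditions, and Hajek [9] found the exact cooling condition on finite spaces. Gelfand and Mitter [8] inject Gaussian noise and allow gradient errors whose bias is bounded by a power of the step size. Bras and Pagès [2] allow multiplicative noise and centred gradient errors with all moments. Global convergence from the noise already present in a procedure is studied in [1, 11, 14]. In the other direction, Pavlyukevich [15] showed that stable noise with power-law cooling does not select the global minimum.

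In a statistical procedure the noise is not chosen by the user. We therefore ask for which noises a successful gain function exists at all. For a Lévy process with Gaussian covariance $\Sigma$ and Lévy measure $\nu$, put $v(y)=\operatorname{tr}\Sigma+\int_{|z|\le y}|z|^2\nu(dz)$. Under the assumptions in the abstract, the answer (Theorem 2) is
$$\liminf_{y\to\infty}\frac{y^2\,\nu(|z|>y)}{v(y)}=0.\tag{L}$$
This has the form of Lévy's criterion for the domain of partial attraction of the normal law [13]. It holds for every noise of finite variance and for some noises of infinite variance. It fails for every non-Gaussian stable process. We know of no earlier necessary and sufficient condition on the noise.

The proof rests on Theorem 1, which replaces (1.2) by the exact condition for convergence that is stable under vanishing perturbations. No rate of decay is required of the perturbation, and a smooth potential may have an arbitrary compact critical set. Section 3 applies Theorem 1 to the Robbins–Monro diffusion and to the discrete Kiefer–Wolfowitz recursion.

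The idea is to observe the process near the critical set, as Freidlin and Wentzell do [7]. The perturbation destroys both reversibility and the Markov property. We regard it as a controller who may distort the transition probabilities of a finite reversible chain, and we bound the effect of the worst controller.

## 2 Main Results

### 2.1 Assumptions and a Counterexample

Let $U\in C^2(\mathbb R^N)$ with $\min U=0$. Write $A=\{U=0\}$ and $\Gamma=\{\nabla U=0\}$. The Agmon distance $d_U(x,y)$ is the infimum of $\int|\nabla U(\varphi)||\dot\varphi|$ over paths from $x$ to $y$. We call $U$ *admissible* if the following hold.

**(U1)** For some $c_0>0$ and all large $|x|$, $\;x\cdot\nabla U(x)\ge c_0(|x|+|\nabla U(x)|)$.

**(U2)** There are distinct $z_1,\dots,z_M\in\Gamma$ and $\gamma>0$, with $M\gamma$ arbitrarily small, such that the sets $\{d_U(\cdot,z_i)<\gamma\}$ cover $\Gamma$.

By (U1), $U\to\infty$ at infinity and $\Gamma$ is compact. Since $|U(x)-U(y)|\le d_U(x,y)$, (U2) implies that the critical values form a null set.

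**Lemma 1.** *Under (U1), condition (U2) holds if $\Gamma$ is finite or if $U\in C^{N+1}$.*

*Proof.* The first case is clear. For the second we use Yomdin's method and the following fact [17, Chapter 4]. If $p$ is a polynomial of bounded degree, the part of $\{p\le0\}$ in a ball of radius $\ell$ has $O(1)$ components. Moreover, two points of one component are joined inside it by a curve of length $O(\ell)$. The constants depend only on $N$ and the degree.

Cover $\Gamma$ by $O(\ell^{-N})$ balls of radius $\ell$. In each ball, the Taylor polynomial $P$ of $\nabla U$ of degree $N-1$ satisfies $|\nabla U-P|\le C\ell^N$. The set $\{|P|^2\le C^2\ell^{2N}\}$ contains the critical points of the ball, and $|\nabla U|\le2C\ell^N$ on it. Choosing one critical point in each component that contains one gives $M=O(\ell^{-N})$ and $\gamma=O(\ell^{N+1})$. ∎

Let $H(x)$ be the infimum of $\max_\varphi U$ over continuous paths $\varphi$ from $x$ to $A$. The function $H$ is continuous and equals $U$ for large $|x|$. The *critical depth* is
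$$D=\max_x\,(H(x)-U(x)).$$

From now on $Z$ is a nonzero Lévy process whose law is invariant under permutations and sign changes of the coordinates. We begin by showing what goes wrong without (L).

**Example 1.** Let $U_*(x)=u_*(|x|)$, where $u_*$ is smooth, positive on $(0,\infty)$, equal to $r^2$ near $0$ and for $r\ge3$, and has $u_*'<0$ on $[1,2]$. Then $U_*$ is admissible and $A=\{0\}$. *If (L) fails and $\eta\beta$ is bounded, then $x_t$ does not converge to $0$ in probability, whatever the starting point.*

Indeed, put $b=b(t)=\eta(t)\beta(t)\le b_0$ and
$$Q(b)=b^2v(1/b)+\nu(|z|>1/b)=b^2\operatorname{tr}\Sigma+\int\min(1,b^2|z|^2)\,\nu(dz).$$
Since (L) fails, $\nu$ has unbounded support and $\nu(|z|>y)\ge cQ(1/y)$ for all $y\ge3/b_0$. Also $Q(b/3)\ge Q(b)/9$. Hence, with a new $c>0$,
$$\nu(|z|>3/b)\ge cQ(b).\tag{2.1}$$

Let $f$ be a smooth nondecreasing function of $|x|$, equal to $0$ for $|x|\le4/3$ and to $1$ for $|x|\ge5/3$. Then $\nabla f\cdot\nabla U_*\le0$. The generator of $bZ$ is
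$$\mathcal L_bf(x)=\tfrac{b^2}2\operatorname{tr}(\Sigma\nabla^2f(x))+\tfrac12\int\big(f(x+bz)+f(x-bz)-2f(x)\big)\nu(dz).$$
It satisfies
$$|\mathcal L_bf|\le CQ(b)\ \text{ everywhere},\qquad \mathcal L_bf(x)\ge\nu(|z|>3/b)\ \text{ for }|x|\le1.\tag{2.2}$$
By Itô's formula, for almost every $t$,
$$\frac d{dt}Ef(x_t)\ge Q(b)\big[cP(|x_t|\le1)-CP(|x_t|>1)\big].$$
If $x_t\to0$ in probability, the nonnegative function $Ef(x_t)$ is eventually strictly increasing and yet tends to $0$. This is impossible.

We now return to Brownian noise and add a perturbation:
$$dx_t=\eta(t)\big(-\nabla U(x_t)dt+\beta(t)dB_t\big)+dR_t.\tag{2.3}$$
As in [5], take $s=s(t)$ as the new time and put $\varepsilon(s)=\eta(t)\beta(t)^2/2$. Keeping the letter $R$, we obtain
$$X_s=X_0-\int_0^s\nabla U(X_u)du+\Xi_s+R_s,\qquad \Xi_s=\int_0^s\sqrt{2\varepsilon(u)}\,dW_u,\tag{2.4}$$
where $W$ is a Brownian motion.

We assume that $R$ is càdlàg with $R_0=0$. We also assume that there is a filtration $(\mathcal F_k)_{k=0,1,\dots}$ such that $(X,W,R)$ on $[0,k]$ is $\mathcal F_k$-measurable and $W_{k+\cdot}-W_k$ is independent of $\mathcal F_k$. Every adapted $R$ qualifies. We call $R$ *negligible* if
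$$r_k:=\sup_{0\le u\le1}|R_{k+u}-R_k|\to0\quad\text{a.s.}$$
This is the condition of Kushner and Clark [12]. It covers, for example, any adapted gradient bias that tends to zero almost surely.

**Lemma 2.** *Under (U1), the equation $X_s=x-\int_0^s\nabla U(X_u)du+w_s$ has a unique global solution for every càdlàg $w$. If $\varepsilon\to0$ and $R$ is negligible, the sequence $(X_k)$ in (2.4) is tight.*

*Proof.* On an interval starting at $t$ on which $|w_s-w_t|\le c_0$, put $Y_s=X_s-(w_s-w_t)$. There is a constant $C_0$ such that, when $|Y|\ge C_0$, (U1) gives $Y\cdot\nabla U(X)\ge c_0|X|\ge c_0|Y|/2$. Thus
$$|Y_s|\le\max\big(|X_t|-c_0(s-t)/2,\;C_0\big).$$
A bounded interval splits into finitely many such half-open intervals, so the local solution does not explode.

Split $[k,k+1]$ at the successive times at which $\Xi$ has moved by $c_0/8$, and let $N_k$ be the number of these times. The $N_k$ are independent, and $P(N_k\ge i)\le p_k^i$ with $p_k\to0$. If $r_k\le c_0/16$, then $\Xi+R$ moves by at most $c_0/4$ from the start of each piece. Hence, with $C_1=C_0+c_0/2$,
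$$|X_{k+1}|\le\max(|X_k|,C_1)+\zeta_k,\qquad \zeta_k=c_0(N_k-1)/4.$$
On the event that $r_i\le c_0/16$ for all $i\ge m$, it follows that
$$|X_k|\le\max(|X_m|,C_1)+\max_{m\le i<k}(\zeta_i+\dots+\zeta_{k-1}).$$
The probability of this event tends to $1$ as $m\to\infty$. Since $Ee^{\zeta_i}\to e^{-c_0/4}<1$, for large $m$ the last maximum has an exponential moment bounded in $k$. ∎

### 2.2 Estimates at a Nearly Constant Temperature

The next lemma deals with the controller. Its proof combines the tree formulas of [7] with policy improvement from dynamic programming.

**Lemma 3.** *Let $I=I_0\cup I_1$ be a disjoint union with $I_0\ne\emptyset$ and $|I|\le M$. Let $\pi_i>0$ and $p_{ij}>0$ $(i\ne j)$ satisfy $\pi_ip_{ij}=\pi_jp_{ji}$. Let $f\ge0$ on $I_1$ and $\lambda\ge1$. Call $(q_j)_{j\ne i}$ an allowed row at $i$ if $\lambda^{-1}p_{ij}\le q_j\le\lambda p_{ij}$ for all $j\ne i$. There is $\psi\ge0$ on $I$, vanishing on $I_0$, such that for all allowed rows:*

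1. *$\sum_jq_j(\psi_j-\psi_i)\le-f_i$ for $i\in I_1$;*
2. *$\sum_jq_j\psi_j\le\lambda^{2M+1}\pi_i^{-1}\sum_{j\in I_1}\pi_jf_j$ for $i\in I_0$;*
3. *if $f\equiv1$, then $\displaystyle\max\psi\le\lambda^{2M}M\max_{\emptyset\ne S\subset I_1}\frac{\pi(S)}{\sum_{i\in S,\,j\notin S}\pi_ip_{ij}}$.*

*Proof.* For an array $q$ of allowed rows, let $\psi^q$ vanish on $I_0$ and solve $\sum_jq_{ij}(\psi_j^q-\psi_i^q)=-f_i$ on $I_1$. By the matrix-tree theorem [4], $\psi_i^q$ is a quotient of two polynomials in $q$ with nonnegative coefficients and degrees at most $M$. Therefore $\psi^q\le\lambda^{2M}\psi^p$.

Choose $q$ maximizing $\sum_i\psi_i^q$ and put $\psi=\psi^q$. Suppose an allowed row violates 1, and substitute it into $q$ to get $q'$. The maximum principle gives $\psi^{q'}\ge\psi$ and $\psi^{q'}\ne\psi$, a contradiction.

Reversibility gives $\sum_{i\in I_0}\pi_i\sum_jp_{ij}\psi_j^p=\sum_{j\in I_1}\pi_jf_j$, which proves 2.

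For 3, let $a>a'$ be consecutive values of $\psi^p$, and put $S=\{\psi^p\ge a\}$. Summing the equations over $S$ with weights $\pi_i$ gives
$$\pi(S)=\sum_{i\in S,\,j\notin S}\pi_ip_{ij}(\psi_i^p-\psi_j^p)\ge(a-a')\sum_{i\in S,\,j\notin S}\pi_ip_{ij}.$$
There are at most $M$ such gaps. ∎

The action of a path $\varphi$ from $x$ to $y$ is
$$J(\varphi)=\tfrac14\int|\dot\varphi+\nabla U|^2=\tfrac14\int\big(|\dot\varphi|^2+|\nabla U|^2\big)+\tfrac12(U(y)-U(x)).\tag{2.5}$$
Let $V(x,y)$ be its infimum over paths of all durations. Use $|\dot\varphi|^2+|\nabla U|^2\ge2|\dot\varphi||\nabla U|$, and run curves at speed slightly above $|\nabla U|$. This gives
$$V(x,y)=\tfrac12\big(d_U(x,y)+U(y)-U(x)\big).$$
Thus $V$ obeys the triangle inequality, is $1$-Lipschitz for $d_U$ in each variable, and satisfies
$$U(x)+V(x,y)=U(y)+V(y,x).$$
Also, $U$ rises along $\varphi$ by at most $J(\varphi)$.

Call (2.4) *$(\theta,\delta)$-regular* if $|\varepsilon(s)/\theta-1|\le\delta$ for all $s$ and $r_k\le\delta$ for all $k$.

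**Lemma 4.** *Fix a compact set $K$, an integer $T$, and $\Lambda,\gamma,a>0$. Let $\Phi_x(\ell)$ be the set of paths on $[0,T]$ that start at $x$ and have action at most $\ell$. For all sufficiently small $\delta$ and $\theta$, every $(\theta,\delta)$-regular process satisfies the following in the uniform norm on $[0,T]$. If $\tau$ is an $(\mathcal F_k)$-stopping time, $X_\tau=x\in K$, $0\le\ell\le\Lambda$ and $\varphi\in\Phi_x(\ell)$, then*
$$P\big(\operatorname{dist}(X_{\tau+\cdot},\Phi_x(\ell))\ge a\mid\mathcal F_\tau\big)\le e^{-(\ell-\gamma)/\theta},\qquad P\big(\|X_{\tau+\cdot}-\varphi\|<a\mid\mathcal F_\tau\big)\ge e^{-(\ell+\gamma)/\theta}.$$

*Proof.* All these paths stay in one compact set. By Gronwall's lemma there is $a'>0$ such that $\|X_{\tau+\cdot}-\varphi\|<a$ whenever the driving function of $X_{\tau+\cdot}$ is within $2a'$ of $\varphi-x+\int_0^\cdot\nabla U(\varphi)$.

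By the exponential martingale inequality, the driving function is within $T\delta+\sqrt\delta$ of $\sqrt{2\theta}(W_{\tau+\cdot}-W_\tau)$, except with conditional probability at most $2Ne^{-1/(4NT\delta\theta)}$. For small $\delta$ and $\theta$, these two quantities are at most $a'$ and $e^{-(\Lambda+2\gamma)/\theta}$ respectively.

Now apply Schilder's theorem in its uniform form [7, Chapter 3, §2]. It gives the two displayed bounds, with $a'$ and $\gamma/2$ in place of $a$ and $\gamma$, for $\sqrt{2\theta}W$ and the action $\frac14\int|\dot w|^2$. ∎

**Proposition 5.** *Let $U$ be admissible, $\rho$ a regular value, $d>0$, and $K$ compact. Let $\mathcal W$ be either $\mathbb R^N$ or a component of $\{U<h\}$ with $h>\rho+d$. Suppose that $G=\mathcal W\cap\{U\le\rho\}$ is nonempty. There are $\delta,\mu>0$ such that, for small $\theta$ and $L=\lceil e^{d/\theta}\rceil$, we have $P(X_n\notin G\mid\mathcal F_0)\le e^{-\mu/\theta}$ in each of these cases:*

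- *(a) $X_0\in G$, $n=1$, $r_0\le\delta$, and $\varepsilon\le2\theta$ on $[0,1]$;*
- *(b) $X_0\in G$, $n\le L$ is an integer, and the process is $(\theta,\delta)$-regular;*
- *(c) $X_0\in K$, $n=L$, the process is $(\theta,\delta)$-regular, $\mathcal W=\mathbb R^N$, and $d>D$.*

*Proof.* The set $G$ is compact and $\partial G\subset\{U=\rho\}$. Since $\rho$ is regular, the time-one gradient flow maps $G$ into its interior. Gronwall's lemma and the Gaussian maximal inequality give (a), say with exponent $\mu_1$. We prove (b) and (c) together.

*Step 1: cells.* Choose $g>0$ such that $[\rho-g,\rho+g]$ contains no critical value. Require also $h\ge\rho+d+2g$ if $\mathcal W\ne\mathbb R^N$, and $d\ge D+g$ in case (c). Take $z_i,\gamma$ from (U2) with $24M\gamma\le g$, and put
$$u_i=U(z_i),\quad V_{ij}=V(z_i,z_j),\quad\pi_i=e^{-u_i/\theta},\quad p_{ij}=e^{-V_{ij}/\theta},\quad\lambda=e^{4\gamma/\theta}.$$
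Then $\pi_ip_{ij}=\pi_jp_{ji}$.

The sets $O_i=\{d_U(\cdot,z_i)<\gamma\}$ are open and bounded, and their union $O$ contains $\Gamma$. Choose a Borel map $\iota$ on $O$ with $x\in O_{\iota(x)}$ and with $\iota=i$ near $z_i$. Let $I_0,I_1,I_2$ index the $z_i$ lying in $G$, in $\mathcal W\setminus G$, and outside $\mathcal W$, respectively.

Each $x\in O_i$ is joined to $z_i$ by a path on which $|U-u_i|<\gamma$, and this path avoids $\{U=\rho\}$. So for $x\in O$, we have $x\in G$ if and only if $\iota(x)\in I_0$. In particular $I_0\ne\emptyset$, since a minimizer of $U$ on $G$ is critical. Moreover,
$$u_i<\rho-g\ \ (i\in I_0),\qquad u_i>\rho+g\ \ (i\in I_1),\qquad u_i+V_{il}\ge h\ \ (i\notin I_2,\ l\in I_2).\tag{2.6}$$

*Step 2: a finite chain.* Choose $a>0$ so small that:

- the $2a$-neighbourhood of $\Gamma$ lies in $O$;
- $\iota=j$ within distance $a$ of $z_j$;
- $d_U(y,y')<\gamma$ whenever $y\in O$ and $|y-y'|\le a$.

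Put $K'=K\cup G\cup\overline O$ and $\Lambda=\max V_{ij}+d+1+2\gamma$.

From each $x\in\overline{O_i}$ there is a path to $z_j$ of action less than $V_{ij}+2\gamma$. Adding $(x'-x)(1-u)^+$ to it at time $u$ gives such a path from each nearby $x'$. Waiting at $z_j$ costs nothing. By compactness, all these paths can be given one integer duration $T\ge1$.

Paths from $K'$ of action at most $\Lambda$ stay in a fixed compact set. By (2.5) they have $\int(|\dot\varphi|^2+|\nabla U|^2)\le C$, whatever their duration. If the integer $T'$ is large, this integral is small on some $[k,k+1]$ with $T\le k<T'$. Then $|\nabla U(\varphi_k)|$ is small, so $\varphi_k$ is within $a$ of $\Gamma$. Fix such a $T'$, and choose $\delta$ by Lemma 4 for $K'$ and both horizons $T,T'$.

Let $\tau_0$ be the first integer time at which $X\in O$. Let $\tau_{k+1}$ be the first such time not earlier than $\tau_k+T$. Put $Y_k=\iota(X_{\tau_k})$, except that $Y$ is killed as soon as this index lies in $I_2$ or $\tau_k-\tau_{k-1}>T'$ (with $\tau_{-1}=0$). By Lemma 4, each step is too long with conditional probability at most $e^{-(d+1)/\theta}$.

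We claim that on $\{Y_k=i\}$, for $j\ne i$,
$$\lambda^{-1}p_{ij}\le q_j:=P\big(\tau_{k+1}\le\tau_k+T',\ \iota(X_{\tau_{k+1}})=j\mid\mathcal F_{\tau_k}\big)\le\lambda p_{ij}.\tag{2.7}$$
The lower bound comes from following the path of duration $T$ to $z_j$. For the upper bound, suppose the event occurs. Any path from $X_{\tau_k}$ within $a$ of the trajectory then comes within Agmon distance $2\gamma$ of $z_j$, so its action exceeds $V_{ij}-3\gamma$. Lemma 4 applies with $\ell=V_{ij}-3\gamma$, and the bound is trivial if this number is negative.

*Step 3: excursions.* Apply Lemma 3 on $I_0\cup I_1$ with
$$f_i=1+Le_i,\qquad e_i=\lambda\sum_{l\in I_2}p_{il}.$$
By (2.6), for small $\theta$,
$$\sum_{j\in I_1}\pi_jf_j\le3M^2e^{-(\rho+g)/\theta},\qquad Le_i\le e^{-g/\theta}\quad(i\in I_0).$$
Set $\psi=0$ after killing. By (2.7) and part 1 of Lemma 3, $\psi(Y_k)+\sum_{i<k}f(Y_i)$ is a supermartingale while $Y$ stays in $I_1$.

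The *run following $k$* is the maximal string $Y_{k+1},Y_{k+2},\dots$ of states in $I_1$. Part 2 of Lemma 3, with $\lambda^{2M+1}\le e^{g/(2\theta)}$, gives
$$E\Big[\sum_{\text{run following }k}f(Y_i)\ \Big|\ \mathcal F_{\tau_k}\Big]\le e^{-g/\theta}\qquad\text{on }\{Y_k\in I_0\}.\tag{2.8}$$
Consequently, given $Y_0\in I_0$, the probability of a jump to $I_2$ during the first $L+1$ steps is at most
$$E\sum_{k\le L}e_{Y_k}\le2(L+1)L^{-1}e^{-g/\theta}\le4e^{-g/\theta}.\tag{2.9}$$

In case (c), $I_2$ is empty and $f\equiv1$. Let $\emptyset\ne S\subset I_1$. Join the lowest point $z_i$, $i\in S$, to $A$ by a path on which $U\le\min_Su+D+\gamma$.

Let $\Omega_1$ be the set of points whose forward gradient trajectory meets $\bigcup_{i\in S}O_i$, and define $\Omega_2$ likewise with the complement of $S$. These sets are open. They cover $\mathbb R^N$, because every trajectory approaches $\Gamma$. Our path starts in $\Omega_1$ and ends in $\Omega_2$, so it contains a point $x$ of both. Thus $V(x,z_i),V(x,z_j)\le\gamma$ for some $i\in S$ and $j\notin S$, and
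$$u_i+V_{ij}\le U(x)+V(x,z_i)+V(x,z_j)\le\min_Su+D+3\gamma.$$
Part 3 of Lemma 3 now yields
$$\max\psi\le M^2\lambda^{2M}e^{(D+3\gamma)/\theta}\le M^2Le^{-g/(2\theta)}.\tag{2.10}$$

*Step 4: the position at time $n$.* Discard the following events:

- $Y$ is killed at an index at most $L+1$;
- in case (b), $Y_0\notin I_0$;
- $X$ passes from $G$ to its complement in one of the unit steps between $(n-T')^+$ and $n$.

By (a), Step 2 and (2.9), their union has probability at most
$$(L+2)e^{-(d+1)/\theta}+2T'e^{-\mu_1/\theta}+4e^{-g/\theta}.$$

Suppose none of them occurs and $X_n\notin G$. Then $\tau_0\le n$. If $k$ is the last index with $\tau_k\le n$, then $\tau_k>n-T'$, so $Y_k\in I_1$. There are two possibilities.

First, $Y_0,\dots,Y_k$ may all lie in $I_1$. This happens only in case (c), and then $k+1\ge L/T'-1$. By Markov's inequality and (2.10), the probability is at most $2T'M^2e^{-g/(2\theta)}$.

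Otherwise there is a last $k'<k$ with $Y_{k'}\in I_0$. Put $m=\tau_{k'}$. Since $n-m<(k-k'+1)T'$, the run following $k'$ has length at least $(n-m)/(2T')$. Condition on $\mathcal F_m$, use (2.8), and sum over $m<n$. The probability is at most
$$\sum_{m<n}\frac{2T'e^{-g/\theta}}{n-m}\le2T'(1+\log L)e^{-g/\theta}.$$
All these bounds are exponentially small in $1/\theta$. ∎

### 2.3 Convergence to the Global Minima

**Theorem 1.** *Let $U$ be admissible. Suppose that $\varepsilon(s)/\bar\varepsilon(s)\to1$ for some nonincreasing $\bar\varepsilon\to0$, and put*
$$\kappa=\limsup_{s\to\infty}\varepsilon(s)\log s=\tfrac12\limsup_{t\to\infty}\eta(t)\beta(t)^2\log\int_0^t\eta.$$
*For every starting point the following hold.*

1. *If $\kappa>D$, then $U(X_s)\to0$ in probability for every negligible $R$.*
2. *If $\kappa<D$, this convergence fails for $R=0$.*
3. *If $\kappa=D>0$, it fails for some negligible adapted $R$.*

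*Proof.* Given data as in Proposition 5, with $\delta\le1$, put
$$\theta_j=(1+\delta/3)^{-j},\qquad L_j=\lceil e^{d/\theta_j}\rceil,\qquad\Delta_j=\{s:\theta_{j+1}<\bar\varepsilon(s)\le\theta_j\}.$$
Ignore the intervals $\Delta_j$ that contain no integer. Let $m_j$ and $n_j$ be the first and last integers of $\Delta_j$. For large $j$ we have $|\varepsilon/\theta_j-1|\le\delta$ on $[m_j,n_j]$, and $\varepsilon\le2\theta_j$ on $[n_j,n_j+1]$.

If $r_k\le\delta$, a piece of the process between integer times in $[m_j,n_j]$ extends to a $(\theta_j,\delta)$-regular process: continue with $\varepsilon=\theta_j$ and constant $R$. Applying (b) and (a) alternately therefore gives the following.

$(*)$ Let $m\in\Delta_i$ and $n\ge m$ be integers, with $i$ large and $r_k\le\delta$ for $k\ge m$. Suppose each $[m_j,n_j]\cap[m,n]$ has length at most $L_j$. Then on $\{X_m\in G\}$,
$$P(X_n\notin G\mid\mathcal F_m)\le\alpha_i:=2\sum_{j\ge i}e^{-\mu/\theta_j},\qquad\text{and }\alpha_i\to0.$$

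*Part 1.* Take $\mathcal W=\mathbb R^N$, $d\in(D,\kappa)$, a small regular value $\rho>0$, and $\chi>0$. By Lemma 2, choose $K$ with $P(X_k\notin K)\le\chi$ for all $k$. This determines $\delta$.

From a sufficiently late integer time on, delete the increments of $R$ on every $[k,k+1]$ with $r_k>\delta$. The modified process $X'$ still satisfies our filtration assumptions, and it equals $X$ with probability at least $1-\chi$.

We have $n_j-m_j\ge L_j$ infinitely often. Otherwise $s\le C+(j+1)L_j$ on $\Delta_j$, which would give $\kappa\le d$.

For a large integer $n$, let $i$ be the largest index such that $[m_i,n_i]\cap[0,n]$ has length at least $L_i$. Then $i\to\infty$ as $n\to\infty$. Put $m=\min(n_i,n)$. Apply (c) to $X'$ on $[m-L_i,m]$, and then apply $(*)$ on $[m,n]$. This gives
$$P(U(X_n)>\rho)\le3\chi+e^{-\mu/\theta_i}+\alpha_i.$$
Hence $U(X_n)\to0$ in probability. Non-integer times follow from Gronwall's lemma, since the points of $A$ are equilibria and the driving noise on $[n,n+1]$ tends to zero in probability.

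*Part 2.* Take $x_0$ with $H(x_0)-U(x_0)=D$. Put $h=H(x_0)$, and let $\mathcal W$ be the component of $\{U<h\}$ containing $x_0$. On $\mathcal W$ we have $H\ge h$. Therefore $\mathcal W\cap A=\emptyset$ and $\min_{\mathcal W}U=U(x_0)>0$.

Choose $d\in(\kappa,D)$ and a regular value $\rho\in(U(x_0),h-d)$. Decrease $\delta$ so that $(1+\delta)\kappa<d$. Then $n_j\le L_j$ for large $j$, so $(*)$ holds for all $n\ge m$.

It remains to see that $P(X_m\in G)>0$. The process $\Xi$ is a Brownian motion run with a strictly increasing continuous clock. With positive probability it therefore stays close to a function that drives $X$ to the interior point $x_0$ of $G$. Thus $\liminf_nP(X_n\in G)>0$.

*Part 3.* Keep $x_0,h,\mathcal W$, and let $A'$ be the compact set of minimizers of $U$ on $\mathcal W$. Let $F$ be smooth with $0\le F'\le1$, $F(u)=u$ for $u\le h$, and $F$ constant on $[h+1,\infty)$. The potential $U_k=U+F(U)/k$ is admissible. For it, $\mathcal W$ is a well of depth $(1+1/k)D>\kappa$.

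Apply the argument of Part 2 to $U_k$ and $\mathcal W$, with $\rho$ so close to the bottom that the resulting set $G_k$ lies within $1/k$ of $A'$. We obtain increasing integers $t_k$ with this property: the unperturbed process for $U_k$, started in $A'$ at time $t_k$, lies outside $G_k$ at any given later integer time with probability at most $2^{-k-1}$.

Define $R$ as follows. It is zero before $t_1$, and at $t_1$ it moves $X$ to $x_0$. On $(t_k,t_{k+1})$ put $dR_s=-k^{-1}\nabla(F\circ U)(X_s)\,ds$. At $t_{k+1}$, if $X_{t_{k+1}-}\in G_k$, it moves $X$ to a nearest point of $A'$.

Since $\nabla(F\circ U)$ is bounded, $R$ is negligible. With probability at least $1/2$, we have $X_{t_k}\in A'$ for all $k$. ∎

**Theorem 2.** *Let $Z$ be a nonzero Lévy process whose law is invariant under permutations and sign changes of the coordinates. The following are equivalent for (1.1).*

1. *Condition (L) holds.*
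2. *There is one gain function, with $\eta\to0$ and $\eta\beta\to0$, such that $U(x_t)\to0$ in probability for every admissible $U$ and every starting point.*
3. *For every admissible $U$, there are a starting point and a gain function with bounded $\eta\beta$ such that $U(x_t)\to0$ in probability.*

*Proof.* Clearly 2 implies 3, and Example 1 shows that 3 implies 1. Assume 1.

Choose $y_k\to\infty$, and then $\lambda_k\to\infty$, such that $\lambda_ky_k^2\nu(|z|>y_k)/v(y_k)\to0$. Put
$$T_k=\frac{N\lambda_ky_k^2}{v(y_k)},\qquad Z^{(k)}_u=\frac{Z_{T_ku}}{y_k\sqrt{\lambda_k}},\quad0\le u\le1.$$
Since $v(y)=o(y^2)$, we have $T_k\to\infty$.

The expected number of jumps of $Z$ larger than $y_k$ in $[0,T_k]$ tends to zero. With these jumps removed, the symmetry assumption makes $Z^{(k)}$ a Lévy martingale with identity covariance, whose jumps are at most $\lambda_k^{-1/2}$. By the functional central limit theorem, $Z^{(k)}$ converges in law to standard Brownian motion.

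Pass to a subsequence and use Skorokhod's representation. We obtain independent pairs $(Z^{(k)},W^{(k)})$, $k\ge0$, with $W^{(k)}$ Brownian and
$$P\big(\|Z^{(k)}-W^{(k)}\|>2^{-k}\big)\le2^{-k}.$$
Concatenate the rescaled $Z^{(k)}$ to realize $Z$ on consecutive intervals of lengths $T_k$. On the $k$th interval set
$$\eta=1/T_k,\qquad\eta\beta=\frac{\sqrt{2\varepsilon_k}}{y_k\sqrt{\lambda_k}},\qquad\varepsilon_k=\frac1{\sqrt{\log(k+2)}}.$$

In the time $s$, the noise on $[k,k+1]$ is $\sqrt{2\varepsilon_k}Z^{(k)}$. Thus (2.4) holds with $\varepsilon=\varepsilon_k$ there, and the increments of $R$ are $\sqrt{2\varepsilon_k}(Z^{(k)}-W^{(k)})$. Let $\mathcal F_k$ be generated by the pairs of index less than $k$. By the Borel–Cantelli lemma $R$ is negligible. Since $\kappa=\infty$, Theorem 1 applies to every admissible $U$. ∎

### 2.4 Relation with Simulated Annealing Algorithms

The gain (1.2) has $\kappa=\gamma^2/2$. For admissible $U$, Theorem 1 therefore gives the conclusion of [5, Theorem 1] whenever $\gamma>\sqrt{2D}$, and preserves it under every negligible perturbation. Only an upper limit enters the criterion, so schedules with $\liminf\varepsilon(s)\log s=0$ are allowed.

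Hajek's finite-state condition is $\int e^{-D/\varepsilon(s)}ds=\infty$, which includes $\varepsilon(s)=D/\log s$. Part 3 of Theorem 1 shows that for diffusions no schedule with $\kappa=D>0$ is stable. It makes no assertion about the unperturbed process in that case.

For $R=0$ and logarithmic cooling, [6] needs less growth than (U1). The hypothesis in [5] concerns only the local minima of a $C^2$ potential. To obtain (U2), Lemma 1 asks for finitely many critical points or more smoothness.

## 3 Applications to Statistical Procedures

### 3.1 The Robbins–Monro Procedure

The choice $\beta=1$ in (2.3) gives the continuous Robbins–Monro procedure. In [5, Theorem 2] a successful gain is found by solving an integral equation. The following gives an explicit test.

**Corollary 1.** *Let $U$ be admissible with $D>0$, let $\beta=1$, and let $\eta$ be nonincreasing with limit zero. Then the solution of (2.3) converges in probability to $A$ for every negligible $R$ if and only if*
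$$\limsup_{t\to\infty}\eta(t)\log t>2D.$$

*Proof.* We have $t\eta(t)\le s(t)\le t\eta(0)$. Thus $\log s(t)\le\log t+O(1)$, and $\log s(t)\sim\log t$ along any sequence on which $\eta(t)\log t$ is bounded away from zero. Hence the displayed upper limit equals $2\kappa$. ∎

### 3.2 The Kiefer–Wolfowitz Procedure

Suppose that each measurement of $U$ carries an independent error with a fixed nondegenerate law. The procedure is
$$X_{n+1}=X_n-a_n\nabla_{c_n}U(X_n)+b_n\xi_n,\qquad b_n=a_n/c_n.\tag{3.1}$$
Here $\nabla_cU$ has coordinates $(U(x+ce_i)-U(x-ce_i))/(2c)$. The coordinates of the $\xi_n$ are independent copies of a symmetric variable $\xi$, which is half the difference of two errors. No noise is injected.

We assume (U2) and

**(U3)** $\nabla U$ is Lipschitz and $x\cdot\nabla U(x)\ge c|x|^2-C$ for some $c,C>0$.

This implies (U1). In this section $s_n=\sum_{i<n}a_i$ and $v(y)=E[\xi^2;|\xi|\le y]$.

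**Theorem 3.**

1. *Let $E|\xi|<\infty$. There are positive sequences $a_n\to0$, $c_n\to0$ for which $U(X_n)\to0$ in probability, for all such $U$ and all starting points, if and only if*
$$\liminf_{y\to\infty}y^2P(|\xi|>y)/v(y)=0.\tag{3.2}$$
2. *Let $a_n=an^{-\alpha}$ with $a>0$ and $0<\alpha\le1$, and let $c_n\to0$. Assume $E|\xi|^{2/\alpha}<\infty$, and put $\sigma^2=E\xi^2$. Suppose that $\varepsilon_n=\sigma^2a_n/(2c_n^2)$ is asymptotic to a nonincreasing sequence with limit zero, and that $\limsup\varepsilon_n\log s_n>D$. Then $U(X_n)\to0$ in probability.*

For example, errors of finite variance suffice with $a_n=1/n$ and $c_n^2\sim\sigma^2\log\log n/(2\kappa n)$, for any $\kappa>D$.

*Proof. Necessity in 1.* Suppose (3.2) fails. Use $U_*$, $f$ and $Q$ from Example 1, with $\Sigma=0$ and $\nu$ the law of $\xi_n$. Now $P(|\xi|>y)\ge cE\min(1,\xi^2/y^2)$ for all $y>0$, so (2.1) holds for all $b>0$.

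Put $g_n(x)=x-a_n\nabla_{c_n}U_*(x)$. For large $n$ we have:

- $|g_n(x)|\le1$ when $|x|\le1/2$;
- $|g_n(x)|\ge|x|$ when $4/3\le|x|\le2$;
- $|g_n(x)|\ge5/3$ when $|x|\ge2$.

In particular $f\circ g_n\ge f$. Since $Ef(x+b\xi_n)-f(x)=\mathcal L_bf(x)$, (2.2) gives
$$Ef(X_{n+1})-Ef(X_n)\ge Q(b_n)\big[cP(|X_n|\le\tfrac12)-CP(|X_n|>\tfrac12)\big].$$
As in Example 1, this excludes $X_n\to0$ in probability.

*Truncation.* For both sufficiency statements we choose levels $y_n$ and an exponent $q>2$ such that
$$\sum_nP(|\xi|>y_n)<\infty,\qquad\sum_nb_n^qE[|\xi|^q;|\xi|\le y_n]<\infty,\qquad b_ny_n\to0.\tag{3.3}$$

In part 2, take $y_n=n^{\alpha/2}$ and $q=1+2/\alpha$. We have $b_n=o(1/y_n)$. Summing over $n$ inside the expectation bounds both series by a constant times $E|\xi|^{2/\alpha}$.

In part 1, for each $k\ge1$ choose $y$ with $y^2P(|\xi|>y)\le k^{-6}v(y)$. Put $m=\lceil k^4y^2/v(y)\rceil$ and $\theta=1/\sqrt{\log(k+1)}$. Let the $k$th block consist of $m$ steps with
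$$a_n=1/m,\qquad b_n=\sqrt{2\theta/(mv(y))},\qquad y_n=y.$$
Then $m\ge k^4$, $mP(|\xi|>y)\le2k^{-2}$, and $b_ny\le\sqrt{2\theta}\,k^{-2}$. Also
$$mb_n^3E[|\xi|^3;|\xi|\le y]\le2\theta b_ny.$$
So (3.3) holds with $q=3$. Since $v(y)\le yE|\xi|$, we have $c_n=a_n/b_n\le E|\xi|/(k^2\sqrt{2\theta})\to0$.

In both cases put $\varepsilon(s)=b_n^2v(y_n)/(2a_n)$ on $[s_n,s_{n+1})$, changing it on an initial interval if it vanishes there. It satisfies the assumptions of Theorem 1 with $\kappa>D$. Furthermore $a_n^2\log s_n\to0$, and $\sum_ne^{-\delta/a_n}<\infty$ for every $\delta>0$.

*Coupling.* We use Sakhanenko's theorem [16]. For $q>2$, independent centred real variables $\zeta_i$ can be coupled with independent centred Gaussians $\zeta_i'$ of the same variances so that
$$E\max_j\Big|\sum_{i\le j}(\zeta_i-\zeta_i')\Big|^q\le C_q\sum_iE|\zeta_i|^q.$$

Let $S_s=\sum_{s_{n+1}\le s}b_n\xi_n$. For each large $k$, consider the indices with $k<s_{n+1}\le k+1$, omitting the first. Apply the theorem to each coordinate of the $b_n\xi_n$, with $\xi_n$ truncated at $y_n$. Realize the Gaussians as the increments of $\Xi$ over $[s_n,s_{n+1}]\subset[k,k+1]$. Complete $\Xi$ and the $\xi_n$ with additional randomness, independently for different $k$. Let $\mathcal F_k$ be generated by the unit intervals before time $k$.

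By (3.3) and the Borel–Cantelli lemma, the truncation is eventually inactive, the coupling errors tend to zero, and so do the omitted terms. The oscillation of $\Xi$ on $[s_n,s_{n+1}]$ also tends to zero almost surely, because $\sum e^{-\delta/a_n}<\infty$. Thus $S-\Xi$ is negligible. In particular,
$$\omega_k:=\sup_{u\le1}|S_{k+u}-S_k|=O(\sqrt{\log k})\quad\text{a.s.}$$

*The drift error.* Define $n(k)$ by $s_{n(k)}\le k<s_{n(k)+1}$. For $n(k)\le n\le n(k+1)$, put $Y_n=X_n-(S_{s_n}-S_k)$. By (U3), $|\nabla_cU-\nabla U|\le Cc$. For large $k$ and $n(k)\le n<n(k+1)$, it follows that
$$|Y_{n+1}|^2=|Y_n-a_n\nabla_{c_n}U(X_n)|^2\le(1-ca_n)|Y_n|^2+Ca_n(1+\omega_k)^2.$$
Iterating gives, throughout this range,
$$|X_n|\le|X_{n(k)}|+C(1+\omega_k),\qquad|X_{n(k+1)}|\le e^{-c/4}|X_{n(k)}|+C(1+\omega_k).$$
Hence $|X_n|=O(\sqrt{\log s_n})$, and $a_n|\nabla U(X_n)|\to0$ almost surely.

The process equal to $X_n$ on $[s_n,s_{n+1})$ solves (2.4), with
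$$R_s=S_s-\Xi_s+(s-s_n)\nabla U(X_n)+\sum_{i<n}a_i(\nabla U-\nabla_{c_i}U)(X_i)$$
on that interval. This perturbation is negligible by the preceding estimates and $c_n\to0$. Theorem 1 completes the proof. ∎
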